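# A one-split proof that MDI importances of totally randomized trees are Shapley values

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutera, Louppe, Huynh-Thu, Wehenkel and Geurts showed that, for categorical data and in asymptotic conditions, the Mean Decrease of Impurity (MDI) importances of totally randomized trees are the Shapley values of the mutual information game. Their proof rests on an earlier closed formula, obtained by counting the branches that lead to each possible node. We prove the same theorem directly from the definitions, by an induction that examines only the root split. The induction step consists of three equalities, and it needs neither branch probabilities nor per-instance attributions. The closed formula becomes a corollary, and the argument carries over to local MDI and to other impurity measures.

## 1 Motivation

Random forests (Breiman, 2001) are often used to rank input variables, and MDI is among the most common scores for this purpose. Since MDI is defined by an algorithm, it is natural to ask what it measures about the data. For totally randomized trees, Sutera et al. (2021, Theorem 1) gave an exact answer: it divides the information that the inputs carry about the output according to the Shapley value.

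Two routes to this theorem are available. The original one computes MDI node by node (Louppe et al., 2013) and recognizes the Shapley weights in the result. The other follows a single instance down the tree, as Lundberg et al. (2019) did for a different score, and must then pass from local scores and local games to global ones.

This paper gives a more direct route (Section 3). It rests on one observation: *the MDI of a tree and a conditional mutual information are averaged in the same way over the values of the root variable.* We then treat local MDI (Section 4), compare the proofs (Section 5), and work through an example (Section 6).

## 2 Background

The inputs $V=\{X_1,\dots,X_p\}$ and the output $Y$ take finitely many values and have an arbitrary joint law $P$. We write $V^{-m}=V\setminus\{X_m\}$. Terms that condition on an event of probability zero are omitted from all sums. The symbol $\mathbb E$ averages over random trees or random orderings, never over the data.

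**Game theory and Shapley value.** A game is a function $v:2^V\to\mathbb R$ with $v(\emptyset)=0$. Its Shapley value (Shapley, 1953) is

$$
\phi^{Sh}_v(X_m)=\sum_{S\subseteq V^{-m}}\frac{|S|!\,(p-|S|-1)!}{p!}\,\big(v(S\cup\{X_m\})-v(S)\big).
$$

Order $V$ uniformly at random, and let $B$ be the set of variables that precede $X_m$. Exactly $|S|!\,(p-|S|-1)!$ orderings have $B=S$, which gives Shapley's random-order form

$$
\phi^{Sh}_v(X_m)=\mathbb E\big[v(B\cup\{X_m\})-v(B)\big].\tag{1}
$$

**Mutual information.** For an event $t$, let $H_P(Y\mid t)$ and $I_P(Y;X_m\mid t)$ be the entropy and the mutual information under $P(\cdot\mid t)$. Conditioning on a set $S\subseteq V^{-m}$ means averaging over its values:

$$
I_P(Y;X_m\mid S)=\sum_s P(S=s)\,I_P(Y;X_m\mid S=s).\tag{2}
$$

By the chain rule, this equals $I_P(Y;S\cup\{X_m\})-I_P(Y;S)$.

**Decision trees and forests.** A fully developed *totally randomized tree* $T$ on $V$, with exhaustive splits, is built as follows (Louppe, 2014, Definition 6.1). If $V$ is empty, $T$ is a leaf. Otherwise the root tests a variable $X_j$ drawn uniformly from $V$, and for each value $a$ of $X_j$ it receives a totally randomized subtree $T_a$ on $V^{-j}$. We identify a node $t$ with the event that the inputs reach it, and write $\nu(t)$ for the variable it tests.

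**Mean decrease impurity importance.** With Shannon entropy as impurity, splitting $t$ on $X_m$ decreases the impurity by

$$
H_P(Y\mid t)-\sum_a P(X_m=a\mid t)\,H_P(Y\mid t,X_m=a)=I_P(Y;X_m\mid t).
$$

The MDI of $X_m$ in $T$ adds up these decreases, weighted by the masses of the nodes:

$$
\mathrm{Imp}_P(X_m,T)=\sum_{t\in T:\ \nu(t)=X_m}P(t)\,I_P(Y;X_m\mid t).\tag{3}
$$

A finite forest averages this quantity over its trees, with the empirical law in place of $P$. In *asymptotic conditions*, where both the sample and the forest are infinite, the importance is therefore

$$
\mathrm{Imp}_\infty(X_m)=\mathbb E\,\mathrm{Imp}_P(X_m,T).\tag{4}
$$

This is also the starting point of the earlier analyses. Appendix B records the routine passage to the limit.

## 3 *Global* MDI importances are Shapley values

### 3.1 Totally randomized trees

**Theorem 1** (MDI are Shapley values; Sutera et al., 2021). *Let $v(S)=I_P(Y;S)$ for $S\subseteq V$. Then every $X_m\in V$ satisfies*

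$$
\mathrm{Imp}_\infty(X_m)=\phi^{Sh}_v(X_m).
$$

By (1), (4) and the chain rule, the theorem says that

$$
\mathbb E\,\mathrm{Imp}_P(X_m,T)=\mathbb E\,I_P(Y;X_m\mid B).\tag{5}
$$

The proof (Appendix A.1) matches the root variable of the tree with the first variable of the ordering. If that variable is $X_m$, both sides equal $I_P(Y;X_m)$. Otherwise, both sides are averages over its values, and the terms agree by (5) for one variable fewer.

Three results of Louppe et al. (2013) follow at once.

**Closed formula.** Grouping the values of $B$ by size in (5) gives

$$
\mathrm{Imp}_\infty(X_m)=\sum_{k=0}^{p-1}\frac{1}{\binom pk (p-k)}\sum_{S\subseteq V^{-m},\,|S|=k}I_P(Y;X_m\mid S).\tag{6}
$$

**Efficiency.** In any one ordering, the terms $I_P(Y;X_m\mid B)$ add up to $I_P(Y;V)$. Hence so do the importances.

**Null player.** These terms are nonnegative, and every $S\subseteq V^{-m}$ is a possible value of $B$. Hence $\mathrm{Imp}_\infty(X_m)=0$ exactly when $X_m$ is independent of $Y$ given every such $S$.

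### 3.2 Non totally randomized trees

The proof uses two properties of the tree. The root variable is uniform, and, given that variable, all its subtrees have the same law. Independence between the subtrees is never used. When each node takes the best of $K>1$ candidate variables, both properties can fail: informative variables are favoured at the root, and the choices made in $T_a$ depend on $a$. Sutera et al. (2021, Example 1) show that the importances then need not be Shapley values.

## 4 *Local* MDI importances

Fix an instance $\mathbf x$ with $P(V=\mathbf x)>0$, so that all the conditional entropies below are defined. Its path in $T$ contains exactly one node $t$ that tests $X_m$. The local MDI of Sutera et al. (2021) is

$$
\mathrm{Imp}_P(X_m,\mathbf x,T)=H_P(Y\mid t)-H_P(Y\mid t,X_m=x_m),
$$

and $\mathrm{Imp}_\infty(X_m,\mathbf x)$ is its expectation over $T$.

**Theorem 2** (Local MDI are Shapley values; Sutera et al., 2021). *Let $v_{\mathbf x}(S)=H_P(Y)-H_P(Y\mid S=\mathbf x_S)$. Then every $X_m\in V$ satisfies*

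$$
\mathrm{Imp}_\infty(X_m,\mathbf x)=\phi^{Sh}_{v_{\mathbf x}}(X_m).
$$

The induction is the same, keeping only the subtree that $\mathbf x$ enters (Appendix A.2). Theorem 1 does not depend on this result.

## 5 Discussion and related works

The original proof of Theorem 1 has two parts. Louppe et al. (2013, Theorem 1; see also Louppe, 2014, Theorem 6.1) rewrite the importance as a sum over all possible nodes $\{S=s\}$. They compute the probability of a branch that reaches such a node in a prescribed order and then tests $X_m$, add these probabilities over the orders of $S$, and sum over $s$ to obtain (6). Sutera et al. (2021) then identify the coefficients of (6) with the Shapley weights. The induction dispenses with this calculation: it never needs the probability that a given node occurs.

The closest earlier argument, and the shortest we know, is that of Lundberg et al. (2019, Theorem 2). It concerns Saabas' attribution of predictions on binary inputs. They observe that the path of a fixed instance lists the variables in random order, so that each tree supplies one permutation in Shapley's formula. The idea of comparing random trees with random orderings is theirs. Their observation also yields Theorem 2, for which we claim no simplification.

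For *global* MDI, however, a tree does not correspond to a permutation, or even to a mixture of permutations (Section 6). To reach Theorem 1 by their route, one has to:

1. introduce a local score and a local game for each instance;
2. prove the local theorem by the path argument;
3. show that global MDI is the mean of the local scores;
4. show that the local games average to the mutual information game, and pass this average through the Shapley value.

Each step is elementary, but the proof in Appendix A.1 needs none of them. It stays with the one score and the one game in the statement, and its induction hypothesis is the theorem itself.

Removing one player at a time is a classical device in game theory. The recursion of Maschler and Owen (1989) for the Shapley value amounts to conditioning on the last player of a random ordering. We condition on the first, because that is what a root split does. Like the original theorem, our argument requires exhaustive splits on categorical inputs. For MDI with continuous inputs, see Scornet (2020) and Soonaye et al. (2026).

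## 6 Illustration

Let $X_1$, $Y$ and $Z$ be independent fair bits. If $X_1=0$, set $X_2=X_3=Y$. If $X_1=1$, set $X_2=Z$ and $X_3=Z\oplus Y$. Consider the trees whose root tests $X_1$. In $T_0$ the variable tested first removes the whole bit of uncertainty, whereas in $T_1$ the variable tested second does. There are four equally likely trees:

| Root of $T_0$ | Root of $T_1$ | MDI of $X_2$ | MDI of $X_3$ |
|:-:|:-:|:-:|:-:|
| $X_2$ | $X_2$ | $1/2$ | $1/2$ |
| $X_2$ | $X_3$ | $1$ | $0$ |
| $X_3$ | $X_2$ | $0$ | $1$ |
| $X_3$ | $X_3$ | $1/2$ | $1/2$ |

The second tree gives $X_2$ a full bit. No ordering does so, since

$$
I_P(Y;X_2\mid X_1)=I_P(Y;X_2\mid X_1,X_3)=\tfrac12,
$$

$$
I_P(Y;X_2)\approx0.19,\qquad I_P(Y;X_2\mid X_3)\le H_P(Y\mid X_3)\approx0.81.
$$

The four trees nevertheless average to $1/2$, as do the two orderings that begin with $X_1$. This agreement of averages is the induction step.

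## 7 Conclusion

The identity between global MDI and the Shapley value can be checked at the root of the tree. Conditioning on the root variable reduces both quantities to the same problem with one input fewer. This proves the theorem of Sutera et al. under their original hypotheses, and recovers as a corollary the formula on which their proof relied. Appendix C notes that the argument applies to other impurity measures as well.

## References

- L. Breiman. Random forests. *Machine Learning*, 45:5–32, 2001.
- G. Louppe. *Understanding Random Forests: From Theory to Practice*. PhD thesis, University of Liège, 2014. arXiv:1407.7502.
- G. Louppe, L. Wehenkel, A. Sutera and P. Geurts. Understanding variable importances in forests of randomized trees. *Advances in Neural Information Processing Systems 26*, 431–439, 2013.
- S. M. Lundberg et al. Explainable AI for trees: From local explanations to global understanding. arXiv:1905.04610, 2019. Journal version: *Nature Machine Intelligence*, 2:56–67, 2020.
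- M. Maschler and G. Owen. The consistent Shapley value for hyperplane games. *International Journal of Game Theory*, 18:389–407, 1989.
- E. Scornet. Trees, forests, and impurity-based variable importance. arXiv:2001.04295, 2020.
- L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 307–317, 1953.
- F. Soonaye, R. Pinot and E. Scornet. Noise features as a regularization mechanism in random forests: A population analysis of tree complexity and MDI. arXiv:2612.13104, 2026.
- A. Sutera, G. Louppe, V. A. Huynh-Thu, L. Wehenkel and P. Geurts. From global to local MDI variable importances for random forests and when they are Shapley values. *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2111.02218.

## A Proofs

### A.1 Proof of Theorem 1

**Theorem 1,** in the form (5). *For every law $P$ and every $X_m\in V$,*

$$
\mathbb E\,\mathrm{Imp}_P(X_m,T)=\mathbb E\,I_P(Y;X_m\mid B).
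$$

*Proof.* We use induction on $p$. The root variable of $T$ and the first variable of the ordering are both uniform on $V$. It therefore suffices to compare the two sides given that this variable is $X_j$.

If $j=m$, which is the only case when $p=1$, then only the root tests $X_m$, and $B=\emptyset$. Both sides equal $I_P(Y;X_m)$.

If $j\ne m$, then $B=\{X_j\}\cup B'$, where $B'$ is the set of predecessors of $X_m$ in a uniform ordering of $V^{-j}$. Writing $P_a=P(\cdot\mid X_j=a)$, we have

$$
\begin{aligned}
\mathbb E\,\mathrm{Imp}_P(X_m,T)
&=\sum_a P(X_j=a)\;\mathbb E\,\mathrm{Imp}_{P_a}(X_m,T_a)&&\text{by definition (3)}\\
&=\sum_a P(X_j=a)\;\mathbb E\,I_{P_a}(Y;X_m\mid B')&&\text{by induction}\\
&=\mathbb E\,I_P(Y;X_m\mid \{X_j\}\cup B')&&\text{by definition (2).}
\end{aligned}
$$

The first and last lines group the terms of (3) and (2) by the value of $X_j$, using $P(X_j=a,\,t)=P(X_j=a)P_a(t)$ and $P(\cdot\mid X_j=a,\,t)=P_a(\cdot\mid t)$. ∎

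### A.2 Proof of Theorem 2

Put $D_P(S)=H_P(Y\mid S=\mathbf x_S)-H_P(Y\mid S=\mathbf x_S,X_m=x_m)$. This equals $v_{\mathbf x}(S\cup\{X_m\})-v_{\mathbf x}(S)$, so by (1) the statement reads as follows.

**Theorem 2.** *If $P(V=\mathbf x)>0$, then $\mathbb E\,\mathrm{Imp}_P(X_m,\mathbf x,T)=\mathbb E\,D_P(B)$.*

*Proof.* Induct on $p$ and condition on $X_j$ as above. If $j=m$, both sides equal $D_P(\emptyset)$. Otherwise, let $a=x_j$ and let $\mathbf x'$ be $\mathbf x$ without its $j$-th coordinate. Then $P_a(V^{-j}=\mathbf x')>0$, and

$$
\mathbb E\,\mathrm{Imp}_P(X_m,\mathbf x,T)=\mathbb E\,\mathrm{Imp}_{P_a}(X_m,\mathbf x',T_a)=\mathbb E\,D_{P_a}(B')=\mathbb E\,D_P(\{X_j\}\cup B').\qquad∎
$$

## B Asymptotic conditions

Let $\hat P$ be the empirical law of $N$ independent draws from $P$. Among $N_T$ independent totally randomized trees, let $f_\tau$ be the fraction equal to a given tree $\tau$. The MDI of the forest is the finite sum

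$$
\sum_\tau f_\tau\,\mathrm{Imp}_{\hat P}(X_m,\tau).
$$

Stopping the trees at empty or pure nodes does not change this sum, because it removes only zero terms from (3).

By the strong law of large numbers, $f_\tau\to\Pr(T=\tau)$ and $\hat P\to P$ almost surely. Each term $Q(t)\,I_Q(Y;X_m\mid t)$ of (3) is continuous in the law $Q$. This is clear where $Q(t)>0$. Where $Q(t)=0$, it holds because the term lies between $0$ and $Q(t)\log_2 c$, with $c$ the number of values of $Y$. The sum therefore converges almost surely to (4) as $N,N_T\to\infty$, jointly or in either order.

## C Other impurity measures and regression

Let $i(t)$ be any real function of the conditional law of $Y$ given $t$. Examples are the Gini index and, for a real square-integrable $Y$, the variance. In (2) and (3), replace $I_P(Y;X_m\mid t)$ by

$$
i(t)-\sum_a P(X_m=a\mid t)\,i(t,X_m=a).
$$

Then (2) equals $v(S\cup\{X_m\})-v(S)$ for the game

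$$
v(S)=i(\text{root})-\sum_s P(S=s)\,i(S=s).
$$

Appendix A.1 uses no property of entropy, so it shows without change that the asymptotic MDI is the Shapley value of this game. This recovers the extension stated by Sutera et al. (2021, Appendix F).
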